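\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\def\st{\operatorname{St}}
\def\dec{\operatorname{StDec}}
\def\sgn{\operatorname{sgn}}
\def\E{{\operatorname{\bf E}}}
\def\I{{\bf 1}}
\def\X{\mathcal X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Cube-Root Threshold for Universal Perfect Steganography on Random Sets of Covertexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko and Ryabko showed that, given one covertext drawn from an incompressible set of $n$-bit words, a perfectly secure stegosystem of positive speed must have exponential Kolmogorov complexity. We find how many draws it takes for the stegosystem not to depend on the set at all. Our stegosystems use no key, make no errors, transmit one covertext and obey a worst-case bound on the number of draws. The set is random among those that contain one known word and at least half of all words. The threshold is $2^{n/3}$. With $o(2^{n/3})$ draws, any fixed stegosystem fails, on almost every set, to hide even one bit with constant probability and perfect security. With $2^{\alpha n}$ draws, $\alpha>1/3$, a single stegosystem of complexity $O(\log n)$ is perfectly secure and has positive speed on almost every set. The key fact is that a real multilinear polynomial of degree $d$ in $m$ variables, with all coefficients of degree $d$ non-zero, vanishes on a fraction $O(d^{3/2}/\sqrt m)$ of the Boolean cube.
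\end{abstract}

\section{Introduction}

Alice has a secret for Bob, and everything she sends him is read by Eve. She therefore hides the secret in an innocent message, called a covertext. In the model of Cachin \cite{ca} covertexts come from a probabilistic source, and a stegosystem is perfectly secure if its output has exactly the distribution of that source.

B.~Ryabko and D.~Ryabko \cite{rr2} constructed perfectly secure stegosystems for finite-memory sources. These are universal, in that the same system serves all sources of a given memory. The same authors \cite{rr,rr2} also exhibited a hard source, the uniform distribution on an incompressible set $X$ of half of the $n$-bit words. If Alice draws one covertext from it, a perfectly secure system that hides $\Omega(n)$ bits has Kolmogorov complexity $2^{\Omega(n)}$. At the end of \cite{rr} Alice is allowed to draw $M$ covertexts, while still sending one. It is stated there, without proof, that for some sources a system of complexity $2^{o(n)}$ then needs $M=2^{\Omega(n)}$ to hide $\delta n$ bits.

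An example shows what goes wrong with several draws. Let Bob take the first letter of the received word as the secret bit, unless the second letter is $0$, in which case he reads nothing. Usually about a quarter of the drawn words mean $0$, a quarter mean $1$ and a half mean nothing. Alice can then select a word that does not contradict her bit, in such a way that every draw is equally likely to be selected. Occasionally, however, all the drawn words carry the wrong bit, and she must fall back on a word that she knows in advance. The resulting bias is exponentially small in $M$, but perfect security requires that it be cancelled exactly, and its size depends on $X$.

It is thus unclear whether any universal system can work for these sources without seeing most of $X$. We show that one can, and we find the exponent of the number of draws at which this becomes possible. Below $2^{n/3}$ draws no fixed system hides even one bit on a typical set (Theorem~\ref{th:low}). With $2^{\alpha n}$ draws, for any $\alpha>1/3$, a fixed system hides $\Omega(n)$ bits on every set of nearly maximal complexity that contains a given word and at least half of all words (Theorem~\ref{th:up}). So the obstruction of \cite{rr} disappears well before Alice is likely to see any covertext twice.

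The exponent can be explained as follows. Split the words into $t$ equal blocks. A random set contains exactly half of a given block with probability about $\sqrt{t/2^n}$. Once $t$ is well above $2^{n/3}$, Alice can be confident that this happens for some block, although she does not know for which. A product over all the blocks turns this knowledge into an exact identity, at the price of $t$ draws. The lower bound says that nothing substantially cheaper exists.

The closest earlier bounds on the number of draws are due to Dedi\'c, Itkis, Reyzin and Russell \cite{dirr}, who also use random sets as sources. They show that a universal system needs a number of draws exponential in the number of bits hidden per covertext. They essentially attain this number with a secret key, allowing small insecurity and error; see also \cite{hla}. For a single hidden bit their lower bound is a constant. Under the exact requirements of \cite{rr} it becomes $2^{n/3}$.

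Our lower bound rests on an inequality of the Littlewood--Offord type. Such inequalities for polynomials \cite{mnv,gr} are usually stated in terms of the number of disjoint monomials of top degree. This number gives no information at the degrees we need, since a sum of $r$ disjoint monomials of degree $d$ vanishes with probability at least $1-r2^{-d}$. We show instead that a polynomial vanishes identically on a large random subcube around almost each of its zeros (Lemma~\ref{l:cube}). The restriction lemma of Kabanets, Kane and Lu \cite{kkl} is related, but gives only approximate constancy of the sign. The recent bound $8d\sqrt m$ on the average sensitivity of polynomial threshold functions \cite{oa}, applied to one coordinate at a time, would lead to the exponent $1/4$. The sharp exponent needs a further argument.

\section{Preliminaries}

We use the protocol with several draws from \cite[Section 4]{rr}. Let $A=\{0,1\}$ and $N=2^n$. Logarithms are binary, $\Lambda$ is the empty word, and $\I[\cdot]$ is an indicator. The secret text $y^*=y_1y_2\dots$ consists of independent equiprobable bits, independent of the covertexts.

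\begin{definition}[sources]
For a non-empty $X\subset A^n$, the source $P_X$ is the uniform distribution on $X$. Let $a=0^n$. The family $\X_n$ consists of all sets $X\subset A^n$ such that $a\in X$ and $|X|\ge N/2$.
\end{definition}

These sources have entropy at least $n-1$, and $|\X_n|\ge 2^N/4$. The word $a$ is the one that Alice can fall back on.

\begin{definition}[stegosystem]
A stegosystem $\st$ with $M$ draws consists of a decoder $\dec:A^n\to A^*$ and an encoder. The encoder receives $y^*$ and words $x_1,\dots,x_M$ drawn independently from the source. It may toss private coins, and it outputs one word $z\in A^n$.
\end{definition}

An encoder that draws adaptively, but never more than $M$ times, is a special case. Bits of $y^*$ that are never transmitted can serve as the coins.

\begin{definition}[perfect stegosystem, speed]
A stegosystem is perfect for a source $P$ if $z$ has distribution $P$ and $\dec(z)$ is a prefix of $y^*$ with probability $1$. Its probability of transmission is $\Pr(\dec(z)\ne\Lambda)$, and its speed is $\E|\dec(z)|/n$.
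\end{definition}

We say ``perfect for $X$'' when $P=P_X$. The Kolmogorov complexity $K(\st)$ is the length of a shortest program for the encoder and the decoder, and $K(X)$ is that of the $N$-bit indicator of $X$; see \cite{lv}. As in \cite{rr}, running time is not counted. We use the standard tail bounds of Chernoff, Bernstein, Hoeffding and Azuma.

\section{Main results}

\begin{theorem}\label{th:low}
Let $\gamma>0$, and let $\st$ be any stegosystem with $M$ draws. The fraction of the sets $X\in\X_n$ for which $\st$ is perfect and has probability of transmission at least $\gamma$ is at most
$$
2^{12}\sqrt{\frac{M^3}{\gamma\,2^n}}.
$$
Consequently, for all but a fraction $O(1/n)$ of $X\in\X_n$, every stegosystem with $M$ draws that has these two properties for $X$ satisfies
$K(\st)\ge\frac12\log(\gamma2^n/M^3)-\log n$.
\end{theorem}

We need two lemmas about real polynomials on $\{0,1\}^m$. In both, $\xi$ is a uniform point of the cube, and $u$ is an independent point whose coordinates are independent and equal $1$ with probability $\sigma\le1/2$. Points are added modulo~$2$.

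The first lemma is not new in substance. Up to the constant, it follows from \cite{oa} by the usual passage from average sensitivity to noise sensitivity. We include a direct proof. The idea of working with the whole chain of spaces of low-degree polynomials comes from that line of work \cite{oa,gr}.

\begin{lemma}\label{l:noise}
Let $w_0,\dots,w_r$ be polynomials of degree at most $d$, non-negative on the cube. Put $w_{r+1}=1$ and $\kappa(\xi)=\min\{k:w_k(\xi)>0\}$. Then
$\Pr(\kappa(\xi+u)\ne\kappa(\xi))\le6d\sqrt\sigma$.
\end{lemma}

\begin{proof}
For $\tau>0$ and signs $s_k=\pm1$ let $p=\sum s_k\tau^kw_k$, $q=\sum\tau^kw_k$ and $f=p/q$. Then $q>0$ and $|f|\le1$. Let $V_k$ be the space of functions of degree at most $k$ (the zero space if $k<0$), and let $\Pi_k$ be the orthogonal projection onto it.

The operator $g\mapsto(1-\Pi_k)(fg)$ on $V_k$ has norm at most $1$. It vanishes on the subspace $qV_{k-d}\subset V_k$, whose dimension is $\dim V_{k-d}$. Its squared Hilbert--Schmidt norm is therefore at most $\dim V_k-\dim V_{k-d}$. In the Fourier--Walsh basis this reads
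$$
\sum_{|S|\le k<|T|}\hat f(S\triangle T)^2\le\dim V_k-\dim V_{k-d}.
$$
Summing over $k=0,\dots,m$ gives
$$
\sum_U\hat f(U)^2\sum_S(|S\triangle U|-|S|)_+\le d\,2^m.
$$
For a uniform $S$, the difference $|S\triangle U|-|S|$ is a sum of $|U|$ independent signs. Its positive part has mean at least $\sqrt{|U|}/4$, by Khinchin's inequality. Hence $\sum_U\hat f(U)^2\sqrt{|U|}\le4d$. Since $1-(1-2\sigma)^j\le\min(1,2\sigma j)\le\sqrt{2\sigma j}$,
$$
\E(f(\xi+u)-f(\xi))^2=2\sum_U\hat f(U)^2\bigl(1-(1-2\sigma)^{|U|}\bigr)\le12d\sqrt\sigma .
$$
As $\tau\to0$, $f(\xi)$ tends to $s_{\kappa(\xi)}$. Averaged over independent random signs, the left-hand side then becomes $2\Pr(\kappa(\xi+u)\ne\kappa(\xi))$.
\end{proof}

For a set $B$ of coordinates, let $\xi[B]$ be the subcube of points that agree with $\xi$ outside $B$.

\begin{lemma}\label{l:cube}
Let $H$ have degree at most $d$, let $1\le r\le m/2$, and let $B$ be a uniformly random set of $r$ coordinates, independent of $\xi$. Then
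$$
\Pr\bigl(H(\xi)=0\text{ and }H\not\equiv0\text{ on }\xi[B]\bigr)\le288\,d\sqrt{r/m}.
$$
In particular, if $H$ is multilinear of degree $d\ge1$ and all its $\binom md$ coefficients of degree $d$ are non-zero, then
\begin{equation}\label{eq:lo}
\Pr(H(\xi)=0)\le288\,d^{3/2}/\sqrt m.
\end{equation}
\end{lemma}

\begin{proof}
Choose the elements $i_1,\dots,i_r$ of $B$ one at a time, and put $B_k=\{i_1,\dots,i_k\}$. Let $w_k(\xi)$ be the sum of $H^2$ over $\xi[B_k]$, and define $\kappa$ as in Lemma~\ref{l:noise}. We have to bound $\Pr(1\le\kappa(\xi)\le r)$.

Take $\sigma=r/m$ and $\epsilon=12d\sqrt\sigma$. Each $w_k$ has degree at most $2d$, so for every choice of $i_1,\dots,i_r$
\begin{equation}\label{eq:stab}
\Pr(\kappa(\xi+u)\ne\kappa(\xi))\le\epsilon .
\end{equation}
Call $\xi$ stable if $\Pr_u(\kappa(\xi+u)\ne\kappa(\xi))\le1/8$. The probability that $\xi$ is not stable is at most $8\epsilon$.

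Fix $1\le k\le r$. The function $g(u)=\I[\kappa(\xi+u)\ge k]$ is determined by $\xi$ and $B_{k-1}$. So are the numbers
$$
\beta_i=\E_u(g\mid u_i=0)-\E_u(g\mid u_i=1),\qquad \rho=\Pr\nolimits_u(g(u)\ne g(0)).
$$
By Bessel's inequality $\sigma(1-\sigma)\sum_i\beta_i^2\le\operatorname{Var}_u g\le\rho$. Thus at most $8\rho/\sigma$ coordinates have $\beta_i\ge1/2$. Given $\xi$ and $B_{k-1}$, the coordinate $i_k$ is uniform among at least $m/2$ candidates. Since $\E\rho\le\epsilon$ by (\ref{eq:stab}),
\begin{equation}\label{eq:step}
\Pr(\beta_{i_k}\ge1/2)\le\frac{16\epsilon}{\sigma m}=\frac{16\epsilon}r.
\end{equation}

Suppose now that $\xi$ is stable and $\kappa(\xi)=k$. Conditionally on $u_{i_k}=0$, we have $\kappa(\xi+u)=k$ with probability at least $3/4$. For each such $u$, the polynomial $H$ vanishes on $(\xi+u)[B_{k-1}]$, but not on the other half of $(\xi+u)[B_k]$. So $g(u)=1$, and changing $u_{i_k}$ to $1$ changes $g$ to $0$. It follows that $\beta_{i_k}\ge3/4-1/4=1/2$. Summing (\ref{eq:step}) over $k$, we obtain $\Pr(1\le\kappa(\xi)\le r)\le8\epsilon+16\epsilon$, as required.

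For (\ref{eq:lo}) we may assume $d\le m/2$, since otherwise the bound exceeds $1$. Take $r=d$. The coefficient of $\prod_{i\in B}\xi_i$ is unchanged when the other variables are fixed, so $H$ never vanishes identically on $\xi[B]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We write perfect security as a polynomial equation in the indicator of $X$, as is done in the theory of unbiased estimation \cite{ha}. Correct decoding will force all the leading coefficients to be positive.

Assume that $\st$ has both properties for at least one $X\in\X_n$. Then at least $\gamma N/4$ words have a non-empty decoding. Hence for some $b\in A$ the set $C$ of words whose decoding starts with $b$ has size $m\ge\gamma N/4$. Fix this $b$. For $x=(x_1,\dots,x_M)$ let $f(x)$ be the probability, given the draws $x$, that $z\in C$ and $y_1=b$. Clearly $f(x)\le1/2$.

If $\st$ is perfect for a set $X$, then $z\in C$ implies $y_1=b$, and so $\E f=P_X(C)=\Pr(x_1\in C)$. With $\xi_v=\I[v\in X]$ this becomes
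\begin{equation}\label{eq:poly}
\sum_{x\in(A^n)^M}\bigl(\I[x_1\in C]-f(x)\bigr)\,\xi_{x_1}\cdots\xi_{x_M}=0 .
\end{equation}
Fix the variables outside $C$ arbitrarily and use $\xi_v^2=\xi_v$. The left-hand side becomes a multilinear polynomial of degree at most $M$ in $m$ variables. We may assume $M\le m$, since otherwise the claimed bound exceeds $1$. The coefficient of an $M$-element subset of $C$ comes from its $M!$ orderings, and is at least $M!/2$. By (\ref{eq:lo}), at most $576\,M^{3/2}(\gamma N)^{-1/2}\,2^N$ sets satisfy (\ref{eq:poly}). Dividing by $|\X_n|\ge2^N/4$ proves the first statement. The second follows because there are fewer than $2^{k+1}$ programs of length at most $k$.
\end{proof}

The next theorem shows that the exponent $1/3$ cannot be increased.

\begin{theorem}\label{th:up}
For all sufficiently large $n$ and every integer $1\le l\le n/10$ there is a stegosystem with $O(n^{10}2^{n/3+3l})$ draws and complexity $O(\log n)$ with the following property. For every $X\in\X_n$ with $K(X)\ge2^n-n$, it is perfect for $X$ and transmits $l$ bits with probability at least $1-2/n$.
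\end{theorem}

All but a fraction $O(2^{-n})$ of $\X_n$ satisfy the condition on $K(X)$. For $\alpha>1/3$, therefore, $2^{\alpha n}$ draws give any speed below $\min\{(3\alpha-1)/9,\,1/10\}$ on almost every set.

\begin{proof}
Alice would like to output a uniformly chosen word among those drawn. She can do so unless the sample is unbalanced. We construct a statistic $\Psi$ that is close to $1$ on unbalanced samples, but has expectation exactly $0$ for all the sets $X$ in question. Alice multiplies the probabilities of the drawn words by $1-\Psi$ and gives the remainder to $a$. This suppresses the troublesome samples without changing the distribution of the output.

\smallskip\noindent{\it The decoder and the encoder.}
Put $s=\lceil\log n\rceil$, $\eta=2^{-s}$ and $L=2^l$. Let $\dec(z)$ consist of the first $l$ letters of $z$, unless the next $s$ letters are all $0$, in which case $\dec(z)=\Lambda$. Write $C_v=\dec^{-1}(v)$. Then $a\in C_\Lambda$, and $P_X(C_\Lambda)\le2\eta\le2/n$ for $X\in\X_n$.

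It is enough to compute from the draws numbers $q(z)\ge0$, $z\ne a$, which vanish unless $z$ was drawn and satisfy
\begin{equation}\label{eq:q}
\sum_{z\ne a}q(z)\le1,\qquad q(C_v)\le\frac1L\ \ (v\in A^l),\qquad \E q(z)=\frac1{|X|}\ \ (z\in X\setminus\{a\}).
\end{equation}
Indeed, put $q(a)=1-\sum_{z\ne a}q(z)$. If the secret starts with $v\in A^l$, Alice outputs each $z\in C_v$ with probability $Lq(z)$. With the remaining probability she outputs a word of $C_\Lambda$, chosen proportionally to $q$. The average over $v$ of this remaining probability is $q(C_\Lambda)$. So, given the draws, the output has distribution $q$, and unconditionally it has distribution $P_X$. Decoding is always correct.

\smallskip\noindent{\it Cells and blocks.}
Divide $A^n$ into $J=2^{l+s}$ cells according to the first $l+s$ letters. Define
$$
\nu=\frac{\eta}{20J},\quad t=\lceil nN^{1/3}\rceil,\quad k=\frac{n^2t}{\nu^2},\quad M_0=\frac{6k}\nu,\quad M=nM_0,\quad \epsilon=N^{-4t}.
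$$
Alice will make $M+1=O(n^{10}2^{n/3+3l})$ draws. Since $l\le n/10$, we have $4M\le N/(2t)$ for large $n$. For a set $T$ and cells $D,D'$ let $\Delta_{D,D'}(T)=|T\cap D|-|T\cap D'|$, and let $\Delta(T)$ be the maximum of this over $D,D'$.

We use $N^4$ partitions of $A^n$ into blocks $B_1,\dots,B_t$, in which the block of a word depends only on its suffix of length $n-l-s$. They are required to have three properties.
\begin{itemize}
\item[(a)] Every block has size between $N/(2t)$ and $2N/t$.
\item[(b)] If $|T|\le k$ and $\Delta_{D,D'}(T)\ge\nu k$, then all but a fraction $1/N$ of the partitions have $\Delta_{D,D'}(T\cap B_i)>0$ for every $i$.
\item[(c)] Every set of at least $k$ words meets all the blocks of some partition.
\end{itemize}
To see that they exist, assign suffixes to blocks uniformly and independently. Property (a) follows from the Chernoff bound. In (b), $\Delta_{D,D'}(T\cap B_i)$ is a sum of independent terms bounded by $1$, with mean at least $\nu k/t$ and variance at most $k/t$. By Bernstein's inequality it is non-positive with probability at most $e^{-\nu^2k/(3t)}=e^{-n^2/3}$. In (c), the set has at least $k/J$ suffixes, so it misses a given block with probability at most $e^{-n^2}$. In either case one partition fails with probability at most $1/(2N)$. By Hoeffding's inequality, more than a fraction $1/N$ of them fail with probability at most $e^{-N^2/2}$. This allows a union bound over all sets and cells. Take the lexicographically first list of partitions that satisfies (a)--(c).

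Call $X$ \emph{good} if, for each partition in the list,
\begin{itemize}
\item[(i)] some block has $|X\cap B_i|=|B_i|/2$, and
\item[(ii)] for every two cells $D\ne D'$, some block has $\Delta_{D,D'}(X\cap B_i)=0$.
\end{itemize}
For a uniformly random subset $X$, each of these equalities has probability at least $1/(2\sqrt{|B_i|})\ge\sqrt{t/(8N)}$, and different blocks of a partition are independent. So the fraction of subsets that are not good is at most $N^4J^2e^{-n^{3/2}/3}$. These subsets can be listed given $n$ and $l$, and hence have complexity at most $N-\Omega(n^{3/2})$. Thus every $X$ in the theorem is good.

Call a function of $x_1,\dots,x_M$ \emph{null} if it has expectation $0$ for every good $X$ that contains $a$. Let $S=\{x_1,\dots,x_M\}$. Given $S$, the sequence of draws is uniform among the sequences whose set of values is $S$, whatever $X$ is. So the conditional expectation of a null function given $S$ does not depend on $X$, and is again null. We now construct three null functions of $S$.

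\smallskip\noindent{\it Step 1: unbalanced samples.}
Let $T=\{x_1,\dots,x_k\}$ and $T'=\{x_{k+1},\dots,x_{2k}\}$. For $D\ne D'$ let $\Gamma_{D,D'}$ be the average, over the partitions, of
$$
\prod_{i=1}^t\sgn\Delta_{D,D'}(T\cap B_i),\qquad\text{where }\sgn0=0 .
$$
Each product is null. Indeed, take the block $B_i$ given by (ii) and exchange $X\cap B_i\cap D$ with $X\cap B_i\cap D'$ by a bijection. This preserves the distribution of the draws, reverses the $i$-th factor and leaves the others unchanged. (The exchange is von Neumann's device \cite{vn}, which also underlies \cite{rr2}. Products in which some unknown factor vanishes are familiar from probabilistic polynomials \cite{ta}.)

If $\Delta(T')\ge5\nu k$, let $\psi=\Gamma_{D,D'}$ for the first pair of cells that attains $\Delta(T')$. Otherwise let $\psi=0$. Since $T$ and $T'$ are independent, $\psi$ is null. Put $\Psi_1(S)=\E(\psi\mid S)$, so that $|\Psi_1|\le1$. We claim that for $|S|>M_0$
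\begin{equation}\label{eq:psi1}
\Psi_1(S)\ge-\epsilon,\qquad\text{and}\qquad\Psi_1(S)\ge1-3/N\ \text{ if }\ \Delta(S)\ge7\nu|S|.
\end{equation}

Condition on $S$ and on $x_1,\dots,x_{i-1}$, where $i\le2k$. The words already seen are equally likely values of $x_i$, and so are the unseen words of $S$. An unseen word is at least as likely as a seen one, since it leaves fewer words for the later draws to cover. Thus the probability of a repetition is at most $2k/|S|$, and so is the total variation distance between the distribution of $x_i$ and the uniform distribution on $S$. The contribution of $x_i$ to $\Delta_{D,D'}(T)$, or to $\Delta_{D,D'}(T')$ if $i>k$, therefore has conditional mean within $6k/|S|\le\nu$ of $\Delta_{D,D'}(S)/|S|$.

By Azuma's inequality, outside an event of probability at most $4J^2e^{-\nu^2k/2}\le\epsilon$, both $\Delta_{D,D'}(T)/k$ and $\Delta_{D,D'}(T')/k$ are within $2\nu$ of $\Delta_{D,D'}(S)/|S|$ for all $D,D'$. Suppose this holds. If $\Delta(T')\ge5\nu k$, then the selected pair has $\Delta_{D,D'}(T)\ge\nu k$, and $\psi\ge1-2/N$ by (b). Otherwise $\psi=0$. The first case is certain when $\Delta(S)\ge7\nu|S|$. This proves (\ref{eq:psi1}).

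\smallskip\noindent{\it Step 2: samples with few distinct words.}
Identify a set $Y$ with its indicator, so that a multilinear polynomial has the form $Y\mapsto\sum_{S\subset Y}c_S$. By M\"obius inversion, its coefficients of degree at most $j$ and its values on sets of size at most $j$ determine each other. Let $\lambda_j$ be the number of sequences of length $M$ whose set of values is a given $j$-element set. Using the first partition, put
$$
F(Y)=\sum_{S\subset Y,\ 1\le|S|\le M_0}\lambda_{|S|}\bigl(1-\Psi_1(S)\bigr),\qquad
G(Y)=\prod_{i=1}^t\Bigl(1-\frac{2|Y\cap B_i|}{|B_i|}\Bigr).
$$
By (a), $2^{-t}\le G(Y)\le1$ for $|Y|\le M$. By (i), $G(X)=0$ for good $X$.

Let $Q$ be the multilinear polynomial of degree at most $M-t$ that equals $F/G$ on all sets of size at most $M-t$. Let $c_S$ be the multilinear coefficients of $GQ$, which has degree at most $M$ and no constant term. Define $\Psi_2(S)=c_S/\lambda_{|S|}$. This function is null, because its expectation is $|X|^{-M}G(X)Q(X)$. Up to degree $M-t$ the coefficients of $GQ$ are those of $F$. Hence $\Psi_2=1-\Psi_1$ for $|S|\le M_0$, and $\Psi_2=0$ for $M_0<|S|\le M-t$.

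For the remaining sets a crude bound is enough. We have $|F(Y)|\le2^{M+1}M_0^M$ for $|Y|\le M$. Dividing by $G$ costs a factor $2^t$. Passing to the coefficients of $Q$, then to its values on sets of size at most $M$, and then to the $c_S$ costs a factor $2^M$ each time. So $|c_S|\le(32M_0)^M$. For $M/2\le j\le M$ we have $\lambda_j\ge j!\,j^{M-j}\ge(M/6)^M$. Therefore $|\Psi_2(S)|\le(192/n)^M\le\epsilon$ whenever $|S|>M_0$.

\smallskip\noindent{\it Step 3: removing small negative values.}
Let $\Psi_3(S)$ be the conditional expectation, given $S$, of
$$
M^t\sum_{\text{partitions}}\ \prod_{i=1}^t\Bigl(\I[x_i\in B_i]-\frac{|B_i|}2\,\I[x_i=a]\Bigr).
$$
In each product the factors are independent, and by (i) one of them has mean $0$. So $\Psi_3$ is null. Also $|\Psi_3|\le N^{3t}$, and $\Psi_3(S)\ge0$ if $a\notin S$. If in addition $|S|>M_0$, then $\Psi_3(S)\ge1$. Indeed, by (c) the set $S$ meets all the blocks of some partition, and a random reordering of the draws has $x_i\in B_i$ for all $i\le t$ with probability at least $M^{-t}$.

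\smallskip\noindent{\it Conclusion.}
The function $\Psi=(\Psi_1+\Psi_2+2\epsilon\Psi_3)/(1+1/N)$ is null, and the three steps give
\begin{itemize}
\item $-1/N\le\Psi(S)\le1$ for all $S$;
\item $\Psi(S)\ge0$ if $a\notin S$;
\item $\Psi(S)\ge1-6/N$ if $|S|\le M_0$ or $\Delta(S)\ge7\nu|S|$.
\end{itemize}
Alice draws one more word $x_0$. With $S^+=S\cup\{x_0\}$ she puts, for $z\ne a$,
$$
q(z)=\E\bigl(\I[x_0=z]\,(1-\Psi(S))\mid S^+\bigr).
$$
This is a non-negative rational number, computable from $n$, $l$ and $S^+$. It remains to check (\ref{eq:q}).

The third condition holds because $x_0$ is independent of $S$ and $\Psi$ is null. Given $S^+$, the word $x_0$ is uniform on $S^+$. So $\sum_{z\ne a}q(z)\le1$ if $a\notin S^+$, and otherwise this sum is at most $(1+1/N)(1-1/|S^+|)\le1$.

For the second condition, note that $C_v$ consists of $2^s-1$ cells. If $\Delta(S^+)\le10\nu|S^+|$, then
$$
q(C_v)\le\Bigl(1+\frac1N\Bigr)(2^s-1)\Bigl(\frac1J+10\nu\Bigr)=\Bigl(1+\frac1N\Bigr)\frac{(1-\eta)(1+\eta/2)}L\le\frac1L .
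$$
Otherwise, since $S$ lacks at most one word of $S^+$, either $|S|\le M_0$ or $\Delta(S)\ge10\nu|S|-1\ge7\nu|S|$. Then $q(C_v)\le6/N\le1/L$.
\end{proof}

The same partitions show that (\ref{eq:lo}) stops being useful at the right degree. Take $l=1$ and consider
$$
|Y|^{k-t}\sum_{\text{partitions}}\ \prod_{i=1}^t\bigl(|Y\cap B_i|-|B_i|/2\bigr).
$$
This polynomial in $N$ variables has degree $k=N^{1/3}(\log N)^{O(1)}$. All its multilinear coefficients of degree $k$ are positive by (c). By (i) it vanishes on a fraction $1-o(1)$ of the cube.

\section{Possible extensions}

Our theorems concern uniform distributions on sets, and stegosystems that know almost nothing about the set. Neither restriction can be dropped. For general sources, the bound $2^{\Omega(n)}$ on the number of draws stated in \cite{rr} can be replaced by any function of $n$.

\begin{proposition}
For Lebesgue-almost every distribution $P$ on $A^n$, and hence for some of entropy at least $n-1$, no stegosystem with a finite description and a bounded number of draws is perfect and has a positive probability of transmission.
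\end{proposition}

\begin{proof}
Such a system satisfies (\ref{eq:poly}) for some non-empty $C$, with $P(v)$ in place of $\xi_v$. The left-hand side is a polynomial in $P$, and is at least $1/2$ when $P$ is concentrated on $C$. So its zeros have measure $0$ in the simplex. There are only countably many systems.
\end{proof}

On the other hand, the threshold $2^{n/3}$ does not extend to all systems of complexity $2^{o(n)}$. A polynomial amount of knowledge about $X$ already removes it.

\begin{proposition}
Fix $0<\delta<1$. For all but a vanishing fraction of $X\in\X_n$ there is a stegosystem of complexity $O(n^4)$ with $O(n^{13}2^{\delta n})$ draws that is perfect for $X$ and has speed $\delta-o(1)$.
\end{proposition}

\begin{proof}
Use the decoder of Theorem~\ref{th:up} with $l=\lfloor\delta n\rfloor$; below, a class is a set $C_v$ with $v\in A^l$. By Hoeffding's inequality, almost every $X$ has $P_X(C_v)\le(1-\eta/2)/L$ for all classes. Let $r=n^3$. Alice is given $|X|$ and $\theta=\sum_vP_X(C_v)^r$, which takes $O(n^4)$ bits. Put $\tau=((1-\eta/4)/L)^r$, so that $\theta\le\tau/100$ for large $n$.

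She draws $x_0$ and $2n$ groups of $k=n^{12}L$ words each. Let $U_g$ be the fraction of the $r$-element sets of positions in group $g$ whose words lie in one class. Then $\E U_g=\theta$, so
$$
\phi=\prod_{g=1}^n\Bigl(1-\frac23\,\I[U_{n+g}\ge\tau]\,\frac{U_g-\theta}{\max(U_{n+g},\tau)}\Bigr)
$$
has mean $1$. Also $|\phi|\le(2/\tau)^n=2^{O(n^5)}$.

Fix the multiset of the $2nk$ grouped draws and order it at random. Let $p_v$ be the share of $C_v$ in it, $w=\max(1/L,\max_vp_v)$ and $V=\sum_vp_v^r$. Bernstein's inequality holds for sampling without replacement \cite{ho}. It shows that, with probability $1-e^{-\Omega(n^6)}$, the share of every class $C_v$ in every group is within $w/(100r)$ of $p_v$. On this event a class with $p_v>w/2$ contributes between $0.95p_v^r$ and $1.05p_v^r$ to each $U_g$. The other classes contribute at most $L(0.6w)^r$ in total, both to $U_g$ and to $V$. Since $\max(V,\tau)\ge(0.9w)^r$, we get $|U_g-V|\le0.06\max(V,\tau)$ for all $g$.

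Hence on this event each factor of $\phi$ either equals $1$ or, when $U_{n+g}\ge\tau$, lies in $[0,1/2]$. If some $p_v\ge(1-\eta/8)/L$, then $V\ge2\tau$ and all the factors are of the second kind. Let $\bar\phi$ be the average of $\phi$ over the orderings. The exceptional orderings contribute at most $e^{-\Omega(n^6)}$ in absolute value. With $\pi$ the share of the word $a$ in the multiset, put
$$
\Phi=(1-3N^{-3})\bar\phi+N^{-3}+2N^{-3}|X|\pi .
$$
Then $\E\Phi=1$ and $0\le\Phi\le1+1/N$. Moreover, $\Phi\le1$ if $\pi=0$, and $\Phi\le2/N$ if some $p_v\ge(1-\eta/8)/L$.

Let $q(z)$ be the conditional expectation of $\I[x_0=z]\Phi$ given the multiset of all $2nk+1\le N$ draws. The first and third conditions of (\ref{eq:q}) follow as before. The second is immediate if the share of $C_v$ among all the draws is at most $(1-\eta/16)/L$. Otherwise $p_v\ge(1-\eta/8)/L$ whichever draw is $x_0$, and $q(C_v)\le2/N\le1/L$.
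\end{proof}

Theorem~\ref{th:low} uses the exact requirements of the protocol. It says nothing about approximate security, secret keys, or a bound on the expected number of draws only. Within the protocol two questions are left open. The first is how the number of draws that a universal system needs grows with its speed $\delta$. We have determined the limit of its exponent as $\delta\to0$, and have not tried to optimize the term $3l$ in Theorem~\ref{th:up}. The second is the threshold when $|X|$ is known to be exactly $2^{n-1}$, as it is in \cite{rr}. Theorem~\ref{th:up} covers almost all such sets in $\X_n$, but they form too small a part of $\X_n$ for Theorem~\ref{th:low} to apply to them.

\begin{thebibliography}{99}
\bibitem{ca} C. Cachin. An information-theoretic model for steganography. \emph{Information and Computation} 192(1), 2004.
\bibitem{dirr} N. Dedi\'c, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. \emph{Journal of Cryptology} 22(3):365--394, 2009.
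\bibitem{gr} A. Grebennikov. Optimal bound for the polynomial Littlewood--Offord problem. arXiv:2610.08708, 2026.
\bibitem{ha} P. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 1946.
\bibitem{ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{hla} N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. \emph{Proc. CRYPTO}, 2002.
\bibitem{kkl} V. Kabanets, D. Kane, Z. Lu. A polynomial restriction lemma with applications. \emph{Proc. STOC}, 2017.
\bibitem{lv} M. Li, P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 3rd edition, 2008.
\bibitem{mnv} R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory of Computing} 12, 2016.
\bibitem{vn} J. von Neumann. Various techniques used in connection with random digits. \emph{National Bureau of Standards Applied Mathematics Series} 12, 1951.
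\bibitem{oa} OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.
\bibitem{rr} B. Ryabko, D. Ryabko. Using Kolmogorov complexity for understanding some limitations on steganography. \emph{Proc. ISIT}, 2009. arXiv:0901.4023.
\bibitem{rr2} B. Ryabko, D. Ryabko. Constructing perfect steganographic systems. \emph{Information and Computation} 209(9), 2011. arXiv:0809.1593.
\bibitem{ta} J. Tarui. Probabilistic polynomials, $AC^0$ functions and the polynomial-time hierarchy. \emph{Theoretical Computer Science} 113, 1993.
\end{thebibliography}

\end{document}
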